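# LATENT MANIFOLD DIMENSION UNDER UNBIASED NOISE: SHARP IDENTIFIABILITY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a manifold of reach at least $\tau_0$ is observed through normal noise of length at most $\xi_0$. The observed law is known to determine the latent dimension when $\rho=\xi_0/\tau_0<1/2$. The known counterexample at $1/2$ treats a deterministic displacement as noise, which raises two questions: **(Q1)** How far does the threshold rise if the noise is unbiased, and **(Q2)** how far does it rise if the noise is isotropic? For (Q1), the dimension-free gain is a single point: the dimension is identifiable if and only if $\rho\le1/2$. This remains true for symmetric noise, and even for noise that is isotropic in all normal directions but one. For (Q2), isotropy in every normal direction, with continuously varying width, gives the sharp condition $\rho<1$. For normalized signals with isotropic noise of constant width tangent to the sphere, the threshold is $2-\sqrt2$ in even ambient dimensions $D\ge8$ and $1$ in all other dimensions $D\ge4$.

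## 1 INTRODUCTION

A dimension estimate computed from noisy data has a well-defined target only if the observed law determines the latent dimension. A recent paper on diffusion-based dimension estimation [4] settles this issue for arbitrary bounded normal noise. Its *latent manifold dimension* (LMD) is well-defined when $2\xi_0<\tau_0$ and can be undefined when $2\xi_0=\tau_0$.

In the counterexample of [4], one representation moves every point of a sphere halfway toward the center. This displacement is a function of the latent point, so it is pure bias. Manifold estimation commonly excludes such perturbations by assuming centered noise [1, 15] or isotropic noise [8]. One might expect centering to restore identifiability up to the full reach, where nearest-point projection itself breaks down.

We therefore ask:

- **(Q1)** What is the identifiability threshold for centered or symmetric noise?
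- **(Q2)** What is it for isotropic noise, and how much isotropy is needed?

With $\rho=\xi_0/\tau_0$, the results are the following.

- **Centering gains only the endpoint.** Centered noise is identifiable for $\rho\le1/2$ (Theorem 3.1). For every $\rho>1/2$, identifiability fails for noise that is isotropic in a hyperplane of the normal space. For symmetric noise, the two dimensions can differ by any prescribed amount (Theorem 3.2).
- **The gain on a sphere of given radius.** If the latent signals have norm $\tau_0/\sin\theta$, centered noise is identifiable for $\rho<1/(1+\cos\theta)$. This is sharp for every $\theta=\pi/(2n)$ (Theorem 3.3).
- **Full isotropy doubles the threshold.** For $\rho<1$, an isotropic representation has the smallest dimension among all representations of its law. Identifiability fails at $\rho=1$ (Theorem 4.1).
- **A parity effect.** For isotropic noise tangent to a sphere, the threshold is $2-\sqrt2$ or $1$, depending on the ambient dimension (Theorem 4.2).

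Appendix A discusses earlier work, and Appendices B–E contain the proofs.

## 2 TUBULAR NOISE MODEL AND SYMMETRY CLASSES

### 2.1 Representations

**Definition 2.1** (Representation). *A $(\xi_0,\tau_0)$-representation of a law $Q$ on $\mathbb R^D$ is an identity $Q=\mathcal L(X+\xi)$ in which:*

1. *$X$ has a positive $C^2$ density on a compact connected boundaryless $C^3$ manifold $\mathcal M\subset\mathbb R^D$, with $1\le\dim\mathcal M\le D-1$ and $\operatorname{reach}(\mathcal M)\ge\tau_0$;*
2. *given $X=x$, the noise $\xi$ follows a Borel kernel $K_x$ concentrated on $\{v\in N_x\mathcal M:\|v\|\le\xi_0\}$.*

This is the model of [4] with its regularity envelopes left free, so our positive results apply to all the classes considered there. Our counterexamples have smooth manifolds and smooth positive densities. Like the counterexample of [4], they belong to those classes for suitable common envelopes.

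A class of representations is **identifiable at $\rho$** if any two of its $(\rho\tau_0,\tau_0)$-representations of the same law have equal dimension. Unless $D$ is specified, this must hold in every ambient dimension. Failure at $\rho$ implies failure at all larger values.

### 2.2 Noise classes

The *width* of the noise at $x$ is $w(x):=\max\{\|v\|:v\in\operatorname{supp}K_x\}$.

**Definition 2.2** (Symmetry classes). *A representation is* **centered** *if every $K_x$ has mean zero, and* **symmetric** *if every $K_x$ is invariant under $v\mapsto-v$.*

*Let $E_x\subseteq N_x\mathcal M$ be a continuous field of subspaces. The representation is* **isotropic in $E$** *if $w$ is continuous and every $K_x$ is concentrated on $E_x$ and invariant under its orthogonal group. It is then called*

- **isotropic** *if $E_x=N_x\mathcal M$;*
- **hyperplane-isotropic** *if $E_x$ has codimension one in $N_x\mathcal M$;*
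- **spherical** *if $\mathcal M$ lies on some sphere about the origin, $E_x=N_x\mathcal M\cap x^\perp$, and $w$ is constant.*

Spherical representations are hyperplane-isotropic. All three classes are symmetric, and hence centered.

### 2.3 A first example

Unbiased noise can already hide the dimension well below the reach. Let $(u_1,u_2)$ and $(v_1,v_2)$ be independent uniform orthonormal pairs in $\mathbb R^2$ and $\mathbb R^q$, where $q\ge4$. Consider the random $2\times q$ matrix

$$
\begin{aligned}
Y&=\underbrace{\sqrt2\,u_1v_1^\top}_{X_1}+(2-\sqrt2)\,u_2v_2^\top\\
&=\underbrace{u_1v_1^\top+u_2v_2^\top}_{X_2}+(\sqrt2-1)(u_1v_1^\top-u_2v_2^\top).
\end{aligned}\tag{1}
$$

The first signal ranges over rank-one matrices of norm $\sqrt2$, a manifold of dimension $q$. The second ranges over matrices with orthonormal rows, a manifold of dimension $2q-3$. Both manifolds have reach one, and both representations are spherical with width $2-\sqrt2\approx0.586$ (Appendix E.2).

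## 3 CENTERED AND SYMMETRIC NOISE

This section answers **(Q1)**. We treat the endpoint in Section 3.1, larger noise in Section 3.2, and signals of prescribed norm in Section 3.3.

### 3.1 At half the reach

At $\rho=1/2$, two latent manifolds of different dimensions must have a point of one at distance $\tau_0$ from the other. Centering forces every such point to be an average of further such points. No compact set has this property, and the obstruction survives a small increase in the noise.

**Theorem 3.1** (Identifiability at the endpoint). *For every $L\ge1$ there is $\epsilon_L>0$, independent of $D$, with the following property. Suppose that $2\xi_0\le(1+\epsilon_L)\tau_0$ and that two centered representations of one law have their manifolds in a common ball of radius $L\tau_0$. Then these manifolds are homotopy equivalent and have equal dimension.*

*In particular, the centered class is identifiable at every $\rho\le1/2$.*

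Appendix C.1 contains the proof.

### 3.2 Beyond half the reach

The margin $\epsilon_L$ cannot be chosen independently of $L$, even under much stronger assumptions on the noise.

**Theorem 3.2** (Nonidentifiability immediately beyond the endpoint). *Let $\rho>1/2$.*

1. *For every sufficiently large $n$, some law on $\mathbb R^{8n}$ has two hyperplane-isotropic $(\rho\tau_0,\tau_0)$-representations, of codimensions $7$ and $3$.*
2. *For every $k\ge1$, some law has two symmetric $(\rho\tau_0,\tau_0)$-representations whose dimensions differ by exactly $k$.*

*Consequently, each of the centered, symmetric, and hyperplane-isotropic classes is identifiable if and only if $\rho\le1/2$.*

The construction starts from independent uniform points on the unit spheres of two orthogonal subspaces. In their sum, either point can be read as the signal and the other as symmetric noise. This gives only $\rho=1$, because passing from one signal to the other requires a turn through $\pi/2$.

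We pull the two spheres back under a product of $n$ unit octonions, or of $n$ rotations. The factors then share the turn, each contributing about $\pi/(2n)$. The observation lies almost midway between the two signals, and the reach is almost the full distance between them. Appendix D gives the construction and the reach estimates.

### 3.3 On a sphere of prescribed radius

When the latent signals have a known common norm, the margin can be computed.

**Theorem 3.3** (Sharp margin for normalized signals). *Let $\tau_0=R\sin\theta$ with $0<\theta\le\pi/2$. Centered representations with $\mathcal M\subset\mathbb S^{D-1}(R)$ are identifiable whenever*

$$\rho<\frac1{1+\cos\theta}.\tag{2}$$

*If $\theta=\pi/(2n)$ for an integer $n\ge1$, identifiability fails at equality. The counterexample consists of two symmetric representations in $\mathbb R^{8n}$, of dimensions $7n-6$ and $7n-2$.*

The two parts are proved in Appendices C.2 and D.3. At $\theta=\pi/(2n)$, the right side of (2) is $1/2+\pi^2/(32n^2)+O(n^{-4})$. Thus an ambient dimension of order $(\rho-1/2)^{-1/2}$ suffices for a symmetric counterexample.

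## 4 ISOTROPIC NOISE

We turn to **(Q2)**. By Theorem 3.2, omitting one normal direction can remove the whole benefit of isotropy. We consider what happens when no direction is omitted, and when the omitted direction is radial.

### 4.1 In every normal direction

**Theorem 4.1** (Identifiability up to the reach). *Let $\rho<1$. If $Q$ has an isotropic representation of dimension $d$, then every representation of $Q$ with the same bounds has dimension at least $d$, whatever its noise. If continuity of the width is dropped, this still holds for $\rho<2/3$.*

*For each $D\ge3$, the isotropic class in $\mathbb R^D$ is identifiable if and only if $\rho<1$.*

Isotropic noise surrounds the manifold with a closed shell of observations. A competitor of lower dimension would leave a connected, observation-free passage through this shell (Appendix E.1). Choosing the smallest admissible dimension is therefore correct up to the reach, provided that the true noise is isotropic.

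### 4.2 In the directions tangent to a sphere

The spherical class models normalized signals whose noise has no radial component. The radius of the sphere may differ between representations.

**Theorem 4.2** (Threshold for the spherical class). *Fix $D\ge4$. The spherical class in $\mathbb R^D$ is identifiable if and only if*

$$
\rho<\begin{cases}2-\sqrt2,&D\text{ even and }D\ge8,\\ 1,&\text{otherwise.}\end{cases}
$$

Appendix E.2 shows that any ambiguity at $\rho<1$ makes the outermost observations a hypersurface with constant principal curvatures in a sphere. The known restrictions on such hypersurfaces then imply that example (1) is optimal.

## 5 DISCUSSION

The dimension-free conditions are summarized below.

| Noise | Identifiable exactly when |
|---|---|
| Arbitrary [4] | $\rho<1/2$ |
| Centered, symmetric, or hyperplane-isotropic | $\rho\le1/2$ |
| Spherical | $\rho<2-\sqrt2$ |
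| Isotropic | $\rho<1$ |

The barrier at half the reach therefore persists without bias. In each counterexample the two models have the same law, and hence the same diffusion scores at every scale. No dimension estimator can be consistent for both.

### 5.1 Limitations and future work

The counterexamples grow in diameter and in dimension as $\rho\downarrow1/2$. Theorem 3.1 shows that the diameter must grow relative to $\tau_0$. We do not know whether the dimension must, and we have not determined the centered threshold for fixed $D$.

Two intermediate classes also remain open. One is rotation-invariant noise of discontinuous width, whose threshold lies in $[2/3,1]$. The other is centered noise with covariance proportional to the normal projector, as in Theorem 4.1 of [4]. All results here concern the population law, and no finite-sample rates are claimed.

# APPENDIX

## A RELATED WORK

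**Noise thresholds in geometric inference.** The closest result is the pair of Theorems 2.1–2.2 in [4], which gives the threshold for unrestricted normal noise. We reuse its projection homotopy. Earlier, the ratio $3-\sqrt8$ was shown to suffice for homotopy reconstruction by unions of balls [13], and to be tight for that method [5].

**Centered noise and principal manifolds.** Centered noise is used in [1, 15] to estimate a manifold of given dimension. For $\rho<1$, centering says that $\mathcal M$ is self-consistent in the sense of Hastie and Stuetzle [10]. A law can have several self-consistent curves [6]. Our question is when self-consistent manifolds with controlled reach can differ in dimension.

**Isotropic noise.** In [8] the noise is uniform on normal balls of a fixed radius below the reach, so the support is a tube around the manifold. Theorem 4.1 allows unknown, position-dependent radial laws and competitors with arbitrary noise. Its maximum-principle step, Lemma B.2, is a standard argument for submanifolds confined to tubes; compare [3, 9].

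**Isoparametric geometry and submersions.** The manifolds in (1) are the focal sets of a classical isoparametric family [14]. Step 2 of Appendix E.2 is a version of the fact that transnormal functions on spheres have isoparametric level sets [17]. Lifting geometry to a flat Hilbert space goes back to [16]. The idea of approximating that lift by the multiplication map $G^n\to G$ of a compact group is taken from the proof of Proposition 1.7 in [11].

**Relation to the present work.** The main additions are the exact matching of two symmetric noise models on such lifts, the Euclidean reach estimates for the lifted manifolds, and the converse statements that make the thresholds sharp.

## B NOTATION AND PRELIMINARIES

Write $S=\operatorname{supp}Q$, and let $\pi_{\mathcal M}$ be nearest-point projection. Matrices carry the Frobenius norm. We use the following facts.

**Reach** [7, Theorems 4.8 and 4.18]. A closed submanifold has reach at least $\tau$ if and only if

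$$\langle\tilde x-x,u\rangle\le\frac{\|\tilde x-x\|^2}{2\tau}\quad\text{for all }x,\tilde x\in\mathcal M\text{ and all unit }u\in N_x\mathcal M.\tag{3}$$

In that case $\operatorname{dist}(x+tu,\mathcal M)=t$ for $0\le t\le\tau$, and $\pi_{\mathcal M}(x+tu)=x$ for $t<\tau$. Geodesics of $\mathcal M$ have curvature at most $1/\tau$.

**Homotopy** [4, Appendix C.2]. Two closed connected manifolds of reach at least $\tau_0$ at Hausdorff distance less than $\tau_0$ are homotopy equivalent. Homotopy equivalent closed manifolds have equal dimension, by top homology with $\mathbb Z_2$ coefficients.

**Isoparametric hypersurfaces** [12, 2]. Suppose that a closed connected hypersurface of a round sphere has constant principal curvatures, of which $\ell$ are distinct. Then $\ell\in\{1,2,3,4,6\}$. If $\ell=6$, all multiplicities are equal.

**Lemma B.1** (Fibers of the support). *Fix a representation with $\rho<1$. Every point of $S$ is within $\xi_0$ of $\mathcal M$, and the following hold.*

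1. *If the noise is centered, every $x\in\mathcal M$ has a normal vector $v$ with $\|v\|\le\xi_0$, $x+v\in S$, and $\langle v,x\rangle\ge0$.*
2. *If the noise is isotropic in $E$, then*
$$\{x+v:v\in E_x,\ \|v\|=w(x)\}\subseteq S\subseteq\{x+v:v\in E_x,\ \|v\|\le w(x)\}.$$
3. *If every $K_x$ is invariant under $O(N_x\mathcal M)$, then $S$ is a union of full normal spheres with radii in $[0,\xi_0]$, with at least one over each $x$.*

*Proof.* The set $G=\{x:K_x(S-x)=1\}$ has full measure, so it is dense in $\mathcal M$. The closure of $\bigcup_{x\in G}(x+\operatorname{supp}K_x)$ is contained in $S$ and has full $Q$-measure, so it equals $S$. Each assertion holds for this union over $G$. It passes to the closure by compactness and by continuity of $N_x\mathcal M$, and of $E_x$ and $w$ in part 2. □

**Lemma B.2** (No larger manifold fits inside the tube). *Let $\mathcal M,\mathcal M'$ be manifolds as in Definition 2.1, with $\dim\mathcal M>\dim\mathcal M'$. Then some point of $\mathcal M$ is at distance at least $\tau_0$ from $\mathcal M'$.*

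*Proof.* Otherwise $F=\operatorname{dist}(\cdot,\mathcal M')^2/2$ is $C^2$ near $\mathcal M$, with $\nabla F(y)=y-\pi_{\mathcal M'}(y)$. Let $x$ maximize $F$ on $\mathcal M$, and put $x'=\pi_{\mathcal M'}(x)$. Counting dimensions gives a unit vector $u\in T_x\mathcal M\cap N_{x'}\mathcal M'$.

The projection is constant along normal fibers, so $\nabla^2F(x)u=u$. Along the geodesic $\gamma$ of $\mathcal M$ through $x$ with velocity $u$,

$$(F\circ\gamma)''(0)=1+\langle x-x',\gamma''(0)\rangle\ge1-\|x-x'\|/\tau_0>0.$$

This contradicts maximality. □

## C IDENTIFIABILITY UNDER CENTERED NOISE

### C.1 Proof of Theorem 3.1

Rescale so that $\tau_0=1$, and center the ball at the origin. Set $m=\lfloor2L^2\rfloor+1$, $\delta_0=\epsilon_L$, and $\delta_{j+1}=5\sqrt{\delta_j}$. Choose $\epsilon_L>0$ so small that

$$\delta_0\le\dots\le\delta_m\le\frac1{4L+2}.$$

It suffices to show that the Hausdorff distance between the manifolds is less than one. If it is not, some point $x_0$ of one manifold is at distance at least $1-\delta_0$ from the other.

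Suppose that $j<m$ and that $x_j$ lies on one manifold at distance at least $1-\delta_j$ from the other. Lemma B.1 gives a normal vector $v$ at $x_j$ with $x_j+v\in S$ and $\langle v,x_j\rangle\ge0$. Choose $x_{j+1}=x_j+v+v'$ on the other manifold with $\|v'\|\le\xi_0$. Then

$$\|v\|,\|v'\|\le\frac{1+\delta_j}2,\qquad\|v+v'\|\ge1-\delta_j.$$

The parallelogram law gives $\|v-v'\|^2\le4\delta_j$, and the triangle inequality gives $\big|2\|v\|-1\big|\le3\delta_j$. In particular $v\ne0$. With $u=v/\|v\|$,

$$\|x_{j+1}-(x_j+u)\|\le2\sqrt{\delta_j}+3\delta_j\le\delta_{j+1}.$$

The point $x_j+u$ is at distance one from the manifold containing $x_j$. Hence $x_{j+1}$ is at distance at least $1-\delta_{j+1}$ from that manifold, and the induction continues. Moreover,

$$\|x_j\|^2+1\le\|x_j+u\|^2\le\|x_{j+1}\|^2+(2L+1)\delta_{j+1}\le\|x_{j+1}\|^2+\tfrac12.$$

Thus $\|x_m\|^2\ge m/2>L^2$, a contradiction. The last assertion of the theorem follows because any two compact manifolds lie in some ball. □

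### C.2 Proof of the positive part of Theorem 3.3

Let $\mathcal M_1,\mathcal M_2\subset\mathbb S^{D-1}(R)$ carry centered representations of $Q$. Put $\gamma=\arctan(\xi_0/R)$. Condition (2) says that $2\gamma<\theta$.

**Step 1: Angular proximity.** For $x\in\mathcal M_1$, take $y=x+v$ from Lemma B.1(1). The angle $\beta=\angle(x,y)$ satisfies $\beta\le\gamma$ and $\|y\|\cos\beta\ge R$. Choose $x'\in\mathcal M_2$ with $\|x'-y\|\le\xi_0$. Since $\xi_0<\|y\|$,

$$\angle(x,x')\le\beta+\arcsin\frac{\xi_0}{\|y\|}\le\beta+\arcsin(\tan\gamma\cos\beta)\le2\gamma.$$

For the last inequality, the preceding expression increases with $\beta$ because $\tan\gamma<1$, and it equals $2\gamma$ at $\beta=\gamma$. The same argument applies with the manifolds exchanged.

**Step 2: Homotopy.** If a point $z\in\mathbb S^{D-1}(R)$ is within angle $2\gamma$ of $\mathcal M_i$, then

$$\operatorname{dist}(z\cos2\gamma,\mathcal M_i)\le R\sin2\gamma<\tau_0.$$

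On the set of such points, $r_i(z)=\pi_{\mathcal M_i}(z\cos2\gamma)$ is therefore continuous. It is the point of $\mathcal M_i$ making the least angle with $z$.

Apply $r_1$ to the great-circle arc from $x\in\mathcal M_1$ to $r_2(x)$. This gives a homotopy from the identity to $r_1\circ r_2$. By symmetry, the manifolds are homotopy equivalent. □

## D NONIDENTIFIABLE LAWS WITH SYMMETRIC NOISE

Throughout this section, $\theta=\pi/(2n)$. We use the implication

$$\psi_i\in[0,\pi],\quad\sum_{i=1}^n\psi_i\ge\frac\pi2\quad\Longrightarrow\quad\sum_{i=1}^n\cos\psi_i\le n\cos\theta.\tag{4}$$

To prove it, decrease the angles until their sum is $\pi/2$, and apply concavity of the cosine on $[0,\pi/2]$.

### D.1 The octonion construction

Identify $\mathbb R^8$ with the octonions. We need only that their product is bilinear and satisfies $\|ab\|=\|a\|\|b\|$. Define

$$\Phi(g)=(\cdots((g_1g_2)g_3)\cdots)g_n,\qquad g\in(\mathbb S^7)^n.$$

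Freezing all arguments except the $i$th gives a linear isometry $\Phi_i^g$ of $\mathbb R^8$. Changing one argument at a time shows that

$$\angle(\Phi(g),\Phi(\tilde g))\le\sum_i\angle(g_i,\tilde g_i).\tag{5}$$

Write $z=\Phi(g)$. For a unit vector $e\perp z$, put $h_i=(\Phi_i^g)^{-1}e$. This is a unit vector orthogonal to $g_i$.

**Lemma D.1** (Angles add). *Let $\phi\in\mathbb R^n$, $s=\sum_i\phi_i$, and $g_i'=\cos\phi_i\,g_i+\sin\phi_i\,h_i$. Then*

$$z':=\Phi(g')=\cos s\,z+\sin s\,e.\tag{6}$$

*For $e'=-\sin s\,z+\cos s\,e$, the vectors attached to $(g',e')$ are $h_i'=-\sin\phi_i\,g_i+\cos\phi_i\,h_i$.*

*Proof.* The case $n=1$ is immediate. Polarizing the norm identity gives

$$\langle ac,bd\rangle+\langle ad,bc\rangle=2\langle a,b\rangle\langle c,d\rangle.$$

For $n=2$, we have $g_1h_2=h_1g_2=e$. Taking $(a,b,c,d)=(g_1,h_1,g_2,h_2)$ yields $\langle z,h_1h_2\rangle=-1$, so $h_1h_2=-z$. Expanding $g_1'g_2'$ proves (6).

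For larger $n$, apply the induction hypothesis to the first $n-1$ factors, using the unit vector $\bar e$ defined by $\bar eg_n=e$. Then apply the two-factor case. Finally, differentiating (6) in $\phi_i$ gives the formula for $h_i'$. □

**Lemma D.2** (Fiber measures are preserved). *There are probability measures $\lambda_z$ on $\Phi^{-1}(z)$ under which any $n-1$ coordinates are independent and uniform. For fixed $(z,e,\phi)$, the map $g\mapsto g'$ carries $\lambda_z$ to $\lambda_{z'}$.*

*Proof.* Let $\lambda_z^{(i)}$ draw all coordinates except $g_i$ uniformly and then solve $\Phi(g)=z$ for $g_i$. If $g$ is uniform on $(\mathbb S^7)^n$, then $\Phi(g)$ is uniform and independent of $(g_j)_{j\ne i}$. Each family $\lambda^{(i)}_z$ is therefore a version of the conditional law of $g$ given $\Phi(g)=z$. These families are weakly continuous in $z$, so they coincide for every $z$.

By Lemma D.1, the map $g\mapsto g'$ can be performed one coordinate at a time. Each step preserves the other $n-1$ coordinates and changes $(z,e)$ deterministically. It therefore carries one fiber measure to the next. □

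**The manifolds.** Let $\Sigma\subset(0,\infty)^n$ be a point or, for $n\ge2$, a round hypersphere. For a subspace $V\subset\mathbb R^8$ of dimension $2$ or $6$, set

$$\mathcal M_V=\{(\mu_ig_i)_{i\le n}:\mu\in\Sigma,\ g\in(\mathbb S^7)^n,\ \Phi(g)\in V\}\subset\mathbb R^{8n}.$$

The coordinates $(\mu,g_1,\dots,g_{n-1},\Phi(g))$ identify $\mathcal M_V$ with $\Sigma\times(\mathbb S^7)^{n-1}\times\mathbb S(V)$, where $\mathbb S(V)$ is the unit sphere of $V$. Hence it is a closed connected smooth manifold, and

$$\dim\mathcal M_V=\dim\Sigma+7(n-1)+\dim V-1.\tag{7}$$

Its tangent vectors are $(\dot\mu_ig_i+\mu_i\dot g_i)_i$, with $\dot\mu\in T_\mu\Sigma$, $\dot g_i\perp g_i$, and $\sum_i\Phi_i^g\dot g_i\in V$. Taking inner products and counting dimensions shows that its normal space is the orthogonal sum

$$\{(t_ig_i)_i:t\perp T_\mu\Sigma\}\oplus E,\qquad E=\{(\mu_i^{-1}(\Phi_i^g)^{-1}e)_i:e\in V^\perp\}.\tag{8}$$

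**The common law.** Fix $\dim V=2$. For $\mu\in\Sigma$, let $c=c(\mu)>0$ be the unique number for which the angles $\phi_i=\arctan(c/\mu_i^2)$ sum to $\pi/4$. It depends smoothly on $\mu$.

Draw $\mu,z,e$ independently and uniformly from $\Sigma$, $\mathbb S(V)$, and $\mathbb S(V^\perp)$. Then draw $g\sim\lambda_z$, and define

$$Y_i=\mu_ig_i+c\mu_i^{-1}h_i=\mu_i(g_i+\tan\phi_i\,h_i).\tag{9}$$

The signal $(\mu_ig_i)_i$ has a smooth positive density on $\mathcal M_V$. Given the signal, the noise is uniform on the sphere in $E$ of radius

$$w(\mu)=c(\mu)\Big(\sum_i\mu_i^{-2}\Big)^{1/2}.\tag{10}$$

Apply Lemma D.1 with the angles $2\phi_i$, so that $(z',e')=(e,-z)$. In the plane spanned by $g_i$ and $h_i$, the complex identity $1+\mathrm i\tan\phi=\exp(2\mathrm i\phi)(1-\mathrm i\tan\phi)$ gives

$$Y_i=\mu_ig_i'-c\mu_i^{-1}h_i'.\tag{11}$$

By Lemma D.2, conditionally on $(\mu,z',e')$ we have $g'\sim\lambda_{z'}$. Thus $(\mu,z',e',g')$ follows the original recipe with $V$ and $V^\perp$ exchanged. Equations (9) and (11) represent the same law on $\mathcal M_V$ and on $\mathcal M_{V^\perp}$. Each representation is isotropic in its field $E$ and has width (10).

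It remains to estimate the reaches. The estimates below apply equally to $V$ and $V^\perp$.

### D.2 Proof of Theorem 3.2(1)

Let $\Sigma$ be the hypersphere of radius $b=n^{-1/4}\le1/2$ about $(1,\dots,1)$. By (7), the two codimensions are $7$ and $3$. By (8), both representations are hyperplane-isotropic.

Take $x=(\mu_ig_i)_i$ and $\tilde x=(\tilde\mu_i\tilde g_i)_i$ in $\mathcal M_V$. Their squared distance is

$$\delta^2=\|\tilde\mu-\mu\|^2+\sum_i\mu_i\tilde\mu_i\|\tilde g_i-g_i\|^2\ge\|\tilde\mu-\mu\|^2+(1-b)^2\|\tilde g-g\|^2.$$

**Step 1: The first summand of (8).** For $t\perp T_\mu\Sigma$, apply (3) to $\Sigma$ and use $\mu_i\ge1-b\ge b$. This gives

$$\langle\tilde x-x,(t_ig_i)_i\rangle=\langle t,\tilde\mu-\mu\rangle-\frac12\sum_it_i\tilde\mu_i\|\tilde g_i-g_i\|^2\le\frac{\|t\|\,\delta^2}{2b}.$$

**Step 2: The second summand.** Fix a unit $e\in V^\perp$, and put $u=(\mu_i^{-1}h_i)_i$. By (6), $\Phi$ maps $(\cos\theta\,g_i+\sin\theta\,h_i)_i$ to $e$, which is orthogonal to $\Phi(\tilde g)$. Hence (5) and (4) give

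$$\sum_i\langle\cos\theta\,g_i+\sin\theta\,h_i,\tilde g_i\rangle\le n\cos\theta.$$

Equivalently, $\sum_i\langle h_i,\tilde g_i\rangle\le\frac12\cot\theta\,\|\tilde g-g\|^2$. Therefore

$$
\begin{aligned}
\langle\tilde x-x,u\rangle&=\sum_i\langle h_i,\tilde g_i\rangle+\sum_i\frac{\tilde\mu_i-\mu_i}{\mu_i}\langle h_i,\tilde g_i-g_i\rangle\\
&\le\frac{\cot\theta}2\|\tilde g-g\|^2+\frac{\|\tilde\mu-\mu\|\,\|\tilde g-g\|}{1-b}
\le\frac{(1+\cot\theta)\,\delta^2}{2(1-b)^2}.
\end{aligned}
$$

**Step 3: The ratio.** Since $\|u\|\ge\sqrt n/(1+b)$, criterion (3) yields

$$\frac1{\operatorname{reach}(\mathcal M_V)}\le\frac1b+\frac{(1+b)(1+\cot\theta)}{(1-b)^2\sqrt n}=(1+o(1))\frac{2\sqrt n}\pi.$$

Some $\phi_i$ is at most $\theta/2$, so $c\le(1+b)^2\tan(\theta/2)$. By (10),

$$\sup_\mu w(\mu)\le\frac{(1+b)^2}{1-b}\sqrt n\tan\frac\theta2=(1+o(1))\frac\pi{4\sqrt n}.$$

The product of these two bounds tends to $1/2$, so it is below $\rho$ for large $n$. Rescaling gives the prescribed $\tau_0$. □

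### D.3 Proof of sharpness in Theorem 3.3

Take $\Sigma=\{(1,\dots,1)\}$. The manifolds lie on the sphere of radius $R=\sqrt n$ and have dimensions $7n-6$ and $7n-2$. The noise has length $R\tan(\theta/2)$. Since $\tan(\theta/2)/\sin\theta=1/(1+\cos\theta)$, it suffices to prove that both reaches are at least $\sqrt n\sin\theta$.

Let $a=(t_ig_i+sh_i)_i$ be normal at $g$, with $s\ge0$ and $\|a\|<\sqrt n\sin\theta$. Note that $\sqrt n\sin\theta\le1$. We can therefore write

$$g_i+a_i=r_i(\cos\chi_i\,g_i+\sin\chi_i\,h_i),\qquad r_i>0,\quad0\le\chi_i<\pi/2.$$

Here $r_i\sin\chi_i=s$ and $\sin\chi_i\le\|a_i\|$.

**Step 1: The total angle is less than $\pi/2$.** On the simplex $\{\psi_i\ge0,\ \sum_i\psi_i=\pi/2\}$, the identity

$$\sin^2\psi_i+\sin^2\psi_j=1-\cos(\psi_i+\psi_j)\cos(\psi_i-\psi_j)$$

shows that averaging two coordinates never increases $\sum_i\sin^2\psi_i$. A minimizer of least Euclidean norm must then have equal coordinates, so the minimum is $n\sin^2\theta$. If $\sum_i\chi_i\ge\pi/2$, decreasing the $\chi_i$ onto this simplex would give $\|a\|^2\ge n\sin^2\theta$. Hence $\sum_i\chi_i<\pi/2$.

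**Step 2: The reach inequality.** For $\tilde g\in\mathcal M_V$, put $\psi_i=\angle(g_i+a_i,\tilde g_i)$. By (6), the product of the normalized vectors $(g_i+a_i)/r_i$ makes angle $\sum_i\chi_i$ with $V$. By (5), $\sum_i\psi_i\ge\sum_i\chi_i$.

Choose $0\le\psi_i'\le\psi_i$ with $\sum_i\psi_i'=\sum_i\chi_i$. Concavity of the cosine on $[0,\pi/2]$ gives

$$\langle g+a,\tilde g\rangle\le\sum_ir_i\cos\psi_i'\le\sum_ir_i\cos\chi_i-s\sum_i(\psi_i'-\chi_i)=\langle g+a,g\rangle.$$

As $\|\tilde g\|=\|g\|$, this says that $\langle\tilde g-g,a\rangle\le\|\tilde g-g\|^2/2$. Letting $\|a\|\uparrow\sqrt n\sin\theta$ proves (3). □

### D.4 Proof of Theorem 3.2(2)

Put $q=k+4$. Fix a unit vector $o\in\mathbb R^q$ and a two-dimensional subspace $V\subset\mathbb R^q$. For $g\in SO(q)^n$, write $P_0=I$, $P_i=g_1\cdots g_i$, and $\Phi(g)=P_no$. Define

$$\mathcal M_V=\Phi^{-1}(V)\subset(\mathbb R^{q\times q})^n,$$

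and define $\mathcal M_{V^\perp}$ likewise. These are bundles over $\mathbb S^1$ and $\mathbb S^{k+1}$ with connected fiber $SO(q)^{n-1}\times SO(q-1)$. They are therefore closed and connected, and their dimensions differ by $k$.

For $z=\Phi(g)\in V$ and a unit $e\in V^\perp$, set

$$J=ez^\top-ze^\top,\qquad J_i=P_{i-1}^\top JP_{i-1},\qquad u=(J_ig_i)_i.$$

The vector $u$ has norm $\sqrt{2n}$ and is twice the gradient of $\langle\Phi,e\rangle$ on $SO(q)^n$. Every normal vector to $\mathcal M_V$ is thus an orthogonal sum of a multiple of some such $u$ and a vector $(B_ig_i)_i$ with each $B_i$ symmetric.

**Step 1: The common law.** Draw $z$ and $e$ independently and uniformly from $\mathbb S(V)$ and $\mathbb S(V^\perp)$. Given these, draw $P_1,\dots,P_{n-1}$ independently from Haar measure, and independently draw $P_n$ uniformly subject to $P_no=z$.

Put $g_i'=\exp(\theta J_i)g_i$. By induction, the new partial products are $P_j'=\exp(j\theta J)P_j$. Hence $z'=\Phi(g')=e$. Taking $e'=-z$ leaves $J$ and every $J_i$ unchanged. Invariance of Haar measure shows that $(z',e',g')$ follows the original recipe with $V$ and $V^\perp$ exchanged. As in (11),

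$$Y_i:=g_i+\tan(\theta/2)J_ig_i=g_i'-\tan(\theta/2)J_ig_i'.$$

These are two representations with smooth positive latent densities. Their noises are normal, symmetric, and of length $\sqrt{2n}\tan(\theta/2)$.

**Step 2: The reach.** Let $\tilde g\in\mathcal M_V$ and $\Delta=\tilde g-g$. Orthogonality of $g_i$ and $\tilde g_i$ gives, for symmetric $B$,

$$\langle\Delta_i,Bg_i\rangle=-\tfrac12\operatorname{tr}(B\Delta_i\Delta_i^\top).\tag{12}$$

This is at most $\|B\|\|\Delta_i\|^2/2$, and it is nonnegative when $B\preceq0$.

Let $\psi_i$ be the largest rotation angle of $\tilde g_i^\top g_i'$. Changing one factor at a time gives $\sum_i\psi_i\ge\angle(e,\Phi(\tilde g))=\pi/2$. By (4),

$$\|\tilde g-g'\|^2\ge4\sum_i(1-\cos\psi_i)\ge4n(1-\cos\theta)=\|g-g'\|^2.$$

Thus $2\langle\Delta,g'-g\rangle\le\|\Delta\|^2$. Now

$$g_i'-g_i=\sin\theta\,J_ig_i+(1-\cos\theta)J_i^2g_i,\qquad J_i^2\preceq0.$$

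By (12), the second term contributes nonnegatively, so $2\sin\theta\,\langle\Delta,u\rangle\le\|\Delta\|^2$. Combining the two types of normal vectors in (3) gives

$$\frac1{\operatorname{reach}(\mathcal M_V)}\le1+\frac1{\sqrt{2n}\sin\theta}.$$

The same bound holds for $V^\perp$. The noise-to-reach ratio is therefore at most $\sqrt{2n}\tan(\theta/2)+1/(1+\cos\theta)$, which tends to $1/2$. □

## E IDENTIFIABILITY UNDER ISOTROPIC NOISE

### E.1 Proof of Theorem 4.1

Let $\mathcal M$ carry the isotropic representation, and suppose that a manifold $\mathcal M'$ of smaller dimension carries another representation. Put

$$W=\{y:\operatorname{dist}(y,\mathcal M')\ge\tau_0\}.$$

Since $\mathcal M'$ has codimension at least two, its complement is connected. Push each point of that complement at distance less than $\tau_0$ from $\mathcal M'$ along its normal ray to distance $\tau_0$. This is a continuous retraction onto $W$, because the displacement tends to zero at $W$. Thus $W$ is connected. It is also unbounded, meets $\mathcal M$ by Lemma B.2, and stays at distance at least $\tau_0-\xi_0$ from $S$.

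**Continuous width.** The compact set $T=\{x+v:v\in N_x\mathcal M,\ \|v\|\le w(x)\}$ contains $\mathcal M$. Its points with $\|v\|<w(x)$ are interior, so $\partial T\subseteq S$ by Lemma B.1(2). The connected set $W$ meets both $T$ and its complement, and hence meets $\partial T$. This contradicts $W\cap S=\varnothing$.

**Arbitrary width.** Let $\mathcal R(x)\subseteq[0,\xi_0]$ be the set of radii of the normal spheres over $x$ contained in $S$. It is nonempty by Lemma B.1(3), and its graph is closed. For $y\in W$, write $s(y)=\operatorname{dist}(y,\mathcal M)$.

Let $A$ consist of the points of $W$ with $s(y)\le\xi_0$ and $s(y)\le\max\mathcal R(\pi_{\mathcal M}y)$. Let $B$ consist of those with either $s(y)\ge\xi_0$, or $s(y)\le\xi_0$ and $s(y)\ge\min\mathcal R(\pi_{\mathcal M}y)$. These sets are closed, nonempty, and cover $W$, so they share a point $y$.

At this point there are radii $r_-\le s(y)\le r_+$ in $\mathcal R(\pi_{\mathcal M}y)$. The points at these radii on a normal ray through $y$ belong to $S$. Each is therefore at least $\tau_0-\xi_0$ from $y$, and

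$$\xi_0\ge r_+-r_-\ge2(\tau_0-\xi_0).$$

This is impossible when $\rho<2/3$.

**Identifiability and sharpness.** If both representations are isotropic and $\rho<1$, the dimension inequality holds in both directions.

For $\rho=1$, take $X$ uniform on $\mathbb S^1(2\tau_0)\times\{0\}^{D-2}$, with noise uniform on the normal sphere of radius $\tau_0$. The observation has a smooth positive density on the boundary of the resulting tube. This connected hypersurface has reach $\tau_0$, since its medial axis consists of the core circle and $\{0\}^2\times\mathbb R^{D-2}$. With zero noise, it gives a second isotropic representation, of dimension $D-1>1$. □

### E.2 Proof of Theorem 4.2

Suppose that $\rho<1$ and that $Q$ has spherical representations on $\mathcal M_i\subset\mathbb S^{D-1}(R_i)$, with widths $w_i$ and dimensions $d_1<d_2$.

**Step 1: Two tubes fill the sphere.** Let $\mathcal H$ be the set of points of $S$ of largest norm, rescaled to the unit sphere. Put $\widehat{\mathcal M}_i=\mathcal M_i/R_i$ and $\alpha_i=\arctan(w_i/R_i)$. By Lemma B.1(2), $\mathcal H$ is the radial projection of

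$$\{x+v:x\in\mathcal M_i,\ v\in E_x,\ \|v\|=w_i\}$$

for either value of $i$.

Nearest-point projection onto $\mathcal M_i$ is constant on rays from the origin, since it maximizes the inner product with the given point. Hence $(x,v)\mapsto(x+v)/\|x+v\|$ embeds the disk bundle $\{v\in E_x:\|v\|\le w_i\}$. Its image $T_i$ is the closed spherical tube of radius $\alpha_i$ about $\widehat{\mathcal M}_i$.

If $w_2=0$, then $\mathcal M_2=S$ lies within $\xi_0$ of $\mathcal M_1$, contrary to Lemma B.2. Thus $w_2>0$, the set $\mathcal H=\partial T_2$ has dimension $D-2$, and $d_1<d_2\le D-2$. It follows that $w_1>0$ and $\mathcal H=\partial T_1$.

Put $m_i=D-2-d_i$, so that $\mathcal H$ is an $\mathbb S^{m_i}$-bundle over $\mathcal M_i$. Since $m_1\ge1$, it is connected. Also $m_2\ge1$, because a closed hypersurface of the sphere is two-sided and its tube has disconnected boundary.

Each $T_i$ is the closure of one of the two components of $\mathbb S^{D-1}\setminus\mathcal H$. If $T_1=T_2$, the two manifolds would be homotopy equivalent. The tubes therefore lie on opposite sides of $\mathcal H$.

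**Step 2: The principal curvatures are constant.** Let $\nu$ be the unit normal of $\mathcal H$ pointing into $T_2$, with shape operator $A$. Define

$$F_t(y)=\cos t\,y+\sin t\,\nu(y),\qquad\text{so that}\qquad dF_t=\cos t\,I-\sin t\,A.$$

For $-\alpha_1<t<\alpha_2$, the map $F_t$ is an embedding. At the two endpoints it is the bundle projection onto $\widehat{\mathcal M}_1$ or $\widehat{\mathcal M}_2$, with kernel dimension $m_1$ or $m_2$.

Let $\sigma_i$ be the antipodal map on the fibers of $\mathcal H\to\widehat{\mathcal M}_i$. Then

$$F_{-2\alpha_1-t}=F_t\circ\sigma_1,\qquad F_{2\alpha_2-t}=F_t\circ\sigma_2.$$

Set $\theta=\alpha_1+\alpha_2$. These reflections show that, at every point of $\mathcal H$,

$$\dim\ker dF_t=\begin{cases}m_1,&t\in-\alpha_1+2\theta\mathbb Z,\\ m_2,&t\in\alpha_2+2\theta\mathbb Z,\\ 0,&\text{otherwise.}\end{cases}$$

Since $F_{t+\pi}=-F_t$ and $m_1>m_2$, we have $\pi\in2\theta\mathbb Z$. Thus $\theta=\pi/\ell$ for an even integer $\ell$.

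For $0<t<\pi$, the kernel of $dF_t$ is the eigenspace of $A$ for $\cot t$. So $\mathcal H$ has exactly $\ell$ distinct constant principal curvatures, with multiplicities alternating between $m_1$ and $m_2$. Its mean curvature is constant, so it is smooth by elliptic regularity. Since $\ell$ is even and $m_1\ne m_2$, the restrictions quoted in Appendix B leave only $\ell\in\{2,4\}$.

**Step 3: The noise-to-reach ratio.** Choose $i$ with $\alpha_i\ge\theta/2$. A normal great circle of $\mathcal H$ meets $\widehat{\mathcal M}_i$ at two points separated by the arc $2\theta\le\pi$. The corresponding chord of $\mathcal M_i$ has length $2R_i\sin\theta$. It lies in the plane of that circle, which is normal to $\mathcal M_i$. Hence (3) gives $\tau_0\le R_i\sin\theta$, and

$$\rho\ge\frac{R_i\tan\alpha_i}{R_i\sin\theta}\ge\frac1{1+\cos\theta}.$$

For $\ell=2$ this contradicts $\rho<1$. For $\ell=4$ it gives $\rho\ge2-\sqrt2$, while counting multiplicities gives $D-2=2(m_1+m_2)\ge6$. Thus $D$ is even and at least eight. This proves identifiability in the stated range.

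**Step 4: Sharpness.** For $D=2q\ge8$, consider (1). Both signals have norm $\sqrt2$ and are uniform on their manifolds by invariance.

At $X_1$, the normal vectors orthogonal to $X_1$ form the space $\{u_2v^\top:v\perp v_1\}$. Given $X_1$, the matrix $u_2v_2^\top$ is uniform on its unit sphere.

At $X_2$, the corresponding space is $\{BX_2:B=B^\top,\ \operatorname{tr}B=0\}$. The second noise equals $(\sqrt2-1)(u_1u_1^\top-u_2u_2^\top)X_2$. Since $(u_1,u_2)$ is independent of $X_2$, this noise is conditionally uniform on a circle in that space. Both representations are therefore spherical, with width $2-\sqrt2$.

A matrix with singular values $s_1\ge s_2$ has squared distances

$$(s_1-\sqrt2)^2+s_2^2\qquad\text{and}\qquad(s_1-1)^2+(s_2-1)^2$$

from the two manifolds. Its nearest point on the first is unique unless $s_1=s_2$, and on the second unless $s_2=0$. On these exceptional sets, the respective squared distances have minimum one. Both reaches are thus one, and the dimensions $q$ and $2q-3$ differ.

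Finally, for any $D\ge4$, let $Y=\tau_0(U,U')$ with $U$ and $U'$ independent and uniform on $\mathbb S^1$ and $\mathbb S^{D-3}$. The signal $\tau_0(U,0)$ gives a spherical representation of dimension one and width $\tau_0$. The signal $Y$ gives one of dimension $D-2$ and width zero. Both manifolds have reach $\tau_0$, so identifiability fails at $\rho=1$. □
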